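# SHARP DIMENSION-FREE RATES AND STEPSIZE CONDITIONS FOR PROXIMAL MINIMIZATION WITH COORDINATEWISE STEPSIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study proximal minimization of a closed convex function with a quadratic proximal term, when each coordinate has its own stepsize, chosen arbitrarily from an interval $[a_k,b_k]$ at iteration $k$. Level sets may be unbounded, and the stepsizes may oscillate. There are two main results. First, for a fixed interval $[a,\kappa a]$ with $\kappa>1$, the worst-case objective error after $N$ iterations, taken over all dimensions and measured against the squared initial distance to a solution, has exact order $N^{-p}$, where $p=2\sqrt\kappa/(1+\kappa)$. Polyhedral functions of $O(\log^4N)$ variables attain this order. In the same sense, the proximal point method with constant stepsize, constant relative error $\sigma\in(0,1)$, and no correction step has exact order $N^{-\sqrt{1-\sigma^2}}$. Second, the objective values tend to the infimum for every convex function on $\ell^2$ and all admissible stepsizes if and only if $\sum_k a_{k+1}/\sqrt{A_{k+1}B_k}=\infty$, where $A_k$ and $B_k$ are the partial sums of $\{a_k\}$ and $\{b_k\}$. The intervals $[1,\log^q(k+2)]$ work for all finite-dimensional problems exactly when $q\le2$. For $q>2$, the method of multipliers can converge to a feasible point that is not optimal. Finally, averaging the proximal center with the starting point restores the classical rate, with no upper limit on the stepsizes.

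**Key words.** proximal algorithms, rescaling, variable metric, relative error, worst-case complexity, multiplier methods

**AMS subject classifications.** 90C25, 90C60, 65K05

## 1. Introduction.

Let $H$ denote $\mathbb R^n$ or the sequence space $\ell^2$, and let $f:H\to(-\infty,+\infty]$ be closed, proper, and convex. This paper concerns the minimization of $f$ by the recursion

$$x^k=\arg\min_{x\in H}\Big\{f(x)+\sum_i\frac{(x_i-x_i^{k-1})^2}{2\alpha_i^k}\Big\},\qquad a_k\le\alpha_i^k\le b_k,\tag{1.1}$$

where the limits $0<a_k\le b_k<\infty$ are given and nothing else is known about the stepsizes $\alpha_i^k$. When $f$ is a negative dual function, (1.1) is the method of multipliers [13] with a separate penalty parameter for each constraint. Throughout, $A_k=a_1+\dots+a_k$ and $B_k=b_1+\dots+b_k$.

The case $a_k=b_k$ is completely understood. Güler [7] proved that $f(x^N)-f(z)\le\|x^0-z\|^2/(2A_N)$ for every $z\in\operatorname{dom}f$. Thus the values tend to $\inf f$ whenever $A_k\to\infty$, with no further assumption on $f$. Taylor, Hendrickx, and Glineur [17] showed that, for a minimizer $z$, the best constant is $1/(4A_N)$.

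Silva, Eckstein, and Humes [15] developed a theory of coordinatewise stepsizes for a broad class of separable distances. They also introduced a coordinatewise relative error criterion that needs no correction step. Their stepsizes are restricted only from below. In exchange, their Theorem 3.7 requires the iterates to have a limit point, their multiplier methods require the Slater condition, and no rate is given. We ask how much of the classical theory survives rescaling and relative errors when no such assumption is made on the problem.

The results we know on variable metrics are of two kinds. Descent arguments tolerate oscillating metrics, but they assume a bounded solution set, or measure the error against the largest distance from a level set to the solutions [2, 8]. That distance may be infinite, or far larger than the initial distance. Quasi-Fejér arguments give bounds in the initial distance, but require the metrics to be monotone up to summable perturbations [12, 4, 14].

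For constant relative errors, the extragradient correction of Solodov and Svaiter [16] preserves Fejér monotonicity and the complexity bounds that follow from it [10]. Gárciga Otero, Iusem, and Svaiter [6] showed that without a correction the iterates can be unbounded, even in minimization. Theirs is the closest earlier result to ours. Relative errors in explicit gradient methods are studied in [20], and [19] proves a lower bound ruling out the accelerated $O(N^{-2})$ guarantee under a fixed relative error. To our knowledge, neither the rate of (1.1) in terms of the initial distance nor its exact convergence condition has been determined.

Section 2 proves a one-step potential inequality involving the arithmetic and geometric means of $a_k$ and $b_k$. Section 3 shows that, when $b_k/a_k$ is a constant $\kappa>1$, diagonal stepsizes can make this inequality an equality at every iteration. For constant limits, the dimension-free worst-case rate is therefore $N^{-p}$, with

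$$p=\frac{2\sqrt\kappa}{1+\kappa}.\tag{1.2}$$

This is the ratio familiar from the Kantorovich inequality. Here it appears as an *exponent*: any fixed freedom to rescale changes the order of the worst-case error. Stepsizes within a factor of 100 of each other, for example, give roughly $N^{-1/5}$.

Section 4 treats arbitrary limits. On $\ell^2$, the exact replacement for Güler's condition is

$$\sum_{k=1}^\infty\frac{a_{k+1}}{\sqrt{A_{k+1}B_k}}=\infty.\tag{1.3}$$

We also give finite-dimensional counterexamples, which show that the limit point hypothesis of [15, Theorem 3.7] cannot be removed. Section 5 translates the examples to multiplier methods. Section 6 shows that an averaging device of Doikov and Nesterov [5] removes both the slowdown and the failure.

The main contributions are thus

- the exact dimension-free rate for constant stepsize limits (Theorem 3.4), and for uncorrected relative errors (Corollary 3.5);
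- a condition on arbitrary stepsize limits that is necessary and sufficient on $\ell^2$, or uniformly over finite dimensions (Theorem 4.3);
- the threshold $q=2$ for the limits $[1,\log^q(k+2)]$ over all finite-dimensional problems (Theorem 4.5).

The convergence results concern objective values. The dimension of the examples in section 3 grows with $N$, and we do not determine the rate in a fixed dimension. Except in sections 3.3 and 6, the proximal term is quadratic.

## 2. Fundamental analysis.

Write $\Delta^k=x^{k-1}-x^k$. The recursion (1.1) holds if and only if there is a $\gamma^k\in\partial f(x^k)$ with $\Delta^k=\operatorname{diag}(\alpha^k)\gamma^k$. Our upper bounds need only the following weaker property, and are valid in any real Hilbert space.

ASSUMPTION 2.1. *For each $k\ge1$ there is a $\gamma^k\in\partial f(x^k)$ such that*

$$\langle\Delta^k-a_k\gamma^k,\ \Delta^k-b_k\gamma^k\rangle\le0.\tag{2.1}$$

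The assumption holds if $\Delta^k=M_k\gamma^k$ with $M_k$ self-adjoint and $a_kI\preceq M_k\preceq b_kI$, and hence for (1.1). It also describes relative errors. For $\alpha>0$ and $\sigma\in(0,1)$, squaring shows that

$$\|\alpha\gamma^k-\Delta^k\|\le\sigma\|\Delta^k\|\tag{2.2}$$

is the same as (2.1) with $a_k=\alpha/(1+\sigma)$ and $b_k=\alpha/(1-\sigma)$. The stronger requirement

$$|\alpha\gamma_i^k-\Delta_i^k|\le\sigma|\Delta_i^k|\quad\text{for all }i\tag{2.3}$$

is the constructive criterion of [15, section 3], for the quadratic distance and a common stepsize $\alpha$. It holds precisely when $x^k$ is an exact iterate of (1.1) with these same limits.

LEMMA 2.2. *Under Assumption 2.1, the numbers $\delta_k=\langle\gamma^k,\Delta^k\rangle$ satisfy*

$$\delta_k\ge a_k\|\gamma^k\|^2,\qquad \delta_k\ge\|\Delta^k\|^2/b_k,\qquad f(x^{k-1})\ge f(x^k)+\delta_k.$$

*Proof.* Inequality (2.1) says that $\|\Delta^k-\frac{a_k+b_k}2\gamma^k\|\le\frac{b_k-a_k}2\|\gamma^k\|$, which gives the first claim. Exchanging $\gamma^k$ with $\Delta^k$, and $(a_k,b_k)$ with $(1/b_k,1/a_k)$, gives the second. The third is the subgradient inequality. ∎

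### 2.1. Convergence analysis.

Define

$$\mu_k=\frac{a_k+b_k}2,\qquad g_k=\sqrt{a_kb_k},\qquad\Lambda_0=0,\qquad\Lambda_k=\Lambda_{k-1}+\mu_k,$$

and let $\theta_k$ be the positive solution of

$$\Lambda_{k-1}\theta_k^2+g_k\theta_k=\Lambda_k.\tag{2.4}$$

The left side increases with $\theta_k$. Hence $1\le\theta_k\le\mu_k/g_k$, and $\theta_k>1$ if $a_k<b_k$. Two equivalent forms of (2.4) are

$$\Lambda_{k-1}(\theta_k^2-1)=\mu_k-g_k\theta_k,\qquad\Lambda_k(\theta_k^2-1)=\theta_k(\mu_k\theta_k-g_k).\tag{2.5}$$

Fix $z\in\operatorname{dom}f$. Set $V_0=\frac12\|x^0-z\|^2$ and, for $k\ge1$,

$$V_k=\tfrac12\|x^k-z\|^2+\Lambda_k\big(f(x^k)-f(z)\big).$$

Combining a potential with a quadratic constraint such as (2.1) is a standard technique [9, 1]. The point of the next lemma is that this particular potential may grow, by a factor that will turn out to be attained.

LEMMA 2.3. *Under Assumption 2.1, $V_k\le\theta_k^2V_{k-1}$ for all $k\ge1$. If $a_k<b_k$, equality holds whenever all of the following do:*

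2.3.1. *$f(x^k)-f(z)=\langle\gamma^k,x^k-z\rangle$ and, if $k\ge2$, $f(x^{k-1})=f(x^k)+\delta_k$;*

2.3.2. *(2.1) is an equality;*

2.3.3. *$\theta_k^2(x^{k-1}-z)=x^k-z+g_k\theta_k\gamma^k$.*

*Proof.* Drop the index $k$ from $\theta,g,\mu,\gamma,\Delta,\delta$, and put $u=x^k-z$ and $\lambda=\Lambda_{k-1}$. By (2.4) and two subgradient inequalities,

$$\Lambda_k\big(f(x^k)-f(z)\big)\le\theta^2\lambda\big(f(x^{k-1})-f(z)-\delta\big)+g\theta\langle\gamma,u\rangle,$$

where the first term on the right is absent if $k=1$. Therefore $\theta^2V_{k-1}-V_k\ge Q$, with equality under 2.3.1, where

$$Q=\tfrac12(\theta^2-1)\|u\|^2+\langle u,\theta^2\Delta-g\theta\gamma\rangle+\tfrac12\theta^2\|\Delta\|^2+\theta^2\lambda\delta.$$

If $a_k=b_k$, then $\theta=1$ and $\Delta=g\gamma$, so $Q\ge0$. Otherwise, complete the square in $u$ and substitute $\lambda(\theta^2-1)=\mu-g\theta$. The result is

$$2(\theta^2-1)Q=\big\|(\theta^2-1)u+\theta^2\Delta-g\theta\gamma\big\|^2-\theta^2\big(\|\Delta\|^2-2\mu\delta+g^2\|\gamma\|^2\big).$$

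The last parenthesis is the left side of (2.1), so $Q\ge0$. The square vanishes under 2.3.3, and the parenthesis vanishes under 2.3.2. ∎

THEOREM 2.4. *Let $U_N=(\theta_1\cdots\theta_N)^2/(2\Lambda_N)$. Under Assumption 2.1,*

$$f(x^N)-f(z)\le U_N\|x^0-z\|^2\qquad\text{for all }z\in\operatorname{dom}f\text{ and }N\ge1.$$

*Moreover, $U_1=\frac14(1/a_1+1/b_1)$, and for $k\ge2$,*

$$\Big(1+\frac{g_k}{\Lambda_{k-1}}\Big)^{-1}\le\frac{U_k}{U_{k-1}}\le1-\frac{g_k}{\Lambda_k}.\tag{2.6}$$

*Proof.* Iterating Lemma 2.3 gives the first claim, and $\theta_1=\mu_1/g_1$ gives the value of $U_1$. By (2.4),

$$\frac{U_k}{U_{k-1}}=\frac{\Lambda_{k-1}\theta_k^2}{\Lambda_k}=1-\frac{g_k\theta_k}{\Lambda_k}=\Big(1+\frac{g_k}{\Lambda_{k-1}\theta_k}\Big)^{-1}.$$

Now use $\theta_k\ge1$. ∎

## 3. Stepsizes with a bounded ratio.

In this section $b_k=\kappa a_k$, with $\kappa>1$ fixed. Put $\sigma=(\kappa-1)/(\kappa+1)$. With $p$ as in (1.2),

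$$a_k=(1-\sigma)\mu_k,\qquad b_k=(1+\sigma)\mu_k,\qquad g_k=p\mu_k,\qquad p=\sqrt{1-\sigma^2},$$

and $1<\theta_k\le1/p$.

### 3.1. A worst-case trajectory.

We build the trajectory backward in time, one coordinate for each outcome of a finite random experiment. Every coordinate will satisfy the equality conditions 2.3.2 and 2.3.3. The probabilities will make the subgradients a reverse martingale, which allows them to come from a single convex function.

Splitting along the equality set of a potential is in the spirit of Burkholder's method [3]. Maxima of linear forms are the traditional worst-case functions [11].

For $s\in\{1-\sigma,1+\sigma\}$ and $t\in[p,1/p]$, define

$$\phi_s(t)=\frac{1-pt}{pt-s}.$$

With $w=1-pt\in[0,\sigma^2]$, we have $\phi_{1-\sigma}(t)=w/(\sigma-w)$ and $\phi_{1+\sigma}(t)=-w/(\sigma+w)$. Thus the intervals

$$I(t)=[\phi_{1+\sigma}(t),\ \phi_{1-\sigma}(t)]$$

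are well defined, and they shrink as $t$ increases.

LEMMA 3.1. *Let $X\in\mathbb R$ and $s\in\{1-\sigma,1+\sigma\}$. Set $\Gamma=\phi_s(1/\theta_k)X/\Lambda_k$ and $X'=X+s\mu_k\Gamma$. Then*

$$\theta_k^2X'=X+g_k\theta_k\Gamma,\qquad\Lambda_{k-1}\Gamma=\phi_s(\theta_k)X'.$$

*Proof.* Write $\theta=\theta_k$ and $\mu=\mu_k$. Since $\phi_s(1/\theta)=(\theta-p)/(p-s\theta)$, the second identity in (2.5) gives $(\theta^2-1)X=\mu\theta(p-s\theta)\Gamma$. This is the first claim. Substituting $X=X'-s\mu\Gamma$ gives $(\theta^2-1)X'=\mu(p\theta-s)\Gamma$. Multiply by $\Lambda_{k-1}$ and apply the first identity in (2.5). ∎

Fix $N\ge1$ and set $s_N=1-\sigma$. For $k=N-1,\dots,1$, draw $s_k\in\{1-\sigma,1+\sigma\}$ so that

$$\mathbb E\big[\phi_{s_k}(1/\theta_k)\mid s_{k+1},\dots,s_N\big]=\phi_{s_{k+1}}(\theta_{k+1}).\tag{3.1}$$

This is possible because $1/\theta_k<1<\theta_{k+1}$, so that the right side lies in $I(\theta_{k+1})\subseteq I(1/\theta_k)$. Starting from $X_N=1$, define

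$$\Gamma_k=\frac{\phi_{s_k}(1/\theta_k)}{\Lambda_k}X_k,\qquad X_{k-1}=X_k+s_k\mu_k\Gamma_k,\qquad k=N,\dots,1.\tag{3.2}$$

Both $\Gamma_k$ and $X_{k-1}$ are functions of $s_k,\dots,s_N$. Lemma 3.1 and (3.1) yield

$$\theta_k^2X_{k-1}=X_k+g_k\theta_k\Gamma_k\qquad(1\le k\le N),\tag{3.3}$$

$$\mathbb E[\Gamma_k\mid s_{k+1},\dots,s_N]=\Gamma_{k+1}\qquad(1\le k<N).\tag{3.4}$$

LEMMA 3.2. *Let $\eta_k=\mathbb E[\Gamma_kX_k]$ for $1\le k\le N$. Then*

$$\mathbb E[\Gamma_jX_k]\le\eta_k\qquad\text{for }1\le j\le N,$$

*with equality if $j\le k+1$. Moreover, $\eta_1\ge\dots\ge\eta_N>0$.*

*Proof.* The variable $X_k$ depends only on those $s_l$ with $l>k$, so (3.4) gives the equalities.

For $1\le l<N$, let $D_l=\Gamma_l-\Gamma_{l+1}$. By (3.4), $\mathbb E[D_l]=0$, and $\mathbb E[D_l\Gamma_h]$ equals $0$ for $h>l$ and $\mathbb E[D_l^2]$ for $h\le l$. By (3.3), $X_k$ is a combination of $X_N=1$ and $\Gamma_{k+1},\dots,\Gamma_N$ with positive deterministic coefficients. Hence $\mathbb E[D_lX_k]\ge0$ for all $l$. So $\mathbb E[\Gamma_jX_k]$ is nonincreasing in $j$, which proves the inequality.

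Finally, for $k\ge2$,

$$\eta_{k-1}=\mathbb E[\Gamma_kX_{k-1}]=\eta_k+\mathbb E[s_k\mu_k\Gamma_k^2]\ge\eta_k,$$

and $\eta_N=\phi_{1-\sigma}(1/\theta_N)/\Lambda_N>0$. ∎

THEOREM 3.3. *Let $\kappa>1$, $a_1,\dots,a_N>0$, and $b_k=\kappa a_k$. There exist $n\le(N+1)(N+2)/2$, a polyhedral convex function $f:\mathbb R^n\to\mathbb R$ with unique minimizer $0$, a point $x^0\ne0$, and stepsizes $\alpha_i^k\in\{a_k,b_k\}$ for which (1.1) gives*

$$f(x^N)-f(0)\ge(1-\kappa^{-1/2})\,U_N\|x^0\|^2.$$

*Proof.* Let $X=(X_0,\dots,X_N)^\top$. By Carathéodory's theorem for cones, applied in the space of symmetric matrices, there are outcomes $\omega_1,\dots,\omega_n$ and weights $\pi_i>0$, with $n\le(N+1)(N+2)/2$, such that

$$\mathbb E[XX^\top]=\sum_{i=1}^n\pi_iX(\omega_i)X(\omega_i)^\top.$$

Define

$$x_i^k=\sqrt{\pi_i}\,X_k(\omega_i),\qquad\gamma_i^k=\sqrt{\pi_i}\,\Gamma_k(\omega_i),\qquad\alpha_i^k=s_k(\omega_i)\mu_k.$$

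By (3.3), each $\Gamma_k$ is a fixed linear function of $X$. Therefore every inner product among the vectors $x^k$ and $\gamma^j$ equals the corresponding expectation.

Choose $\epsilon>0$ with $\epsilon\|x^k\|_\infty\le\eta_N/2$ for all $k$, and let

$$f(x)=\max\big\{\epsilon\|x\|_\infty,\ \langle\gamma^1,x\rangle,\dots,\langle\gamma^N,x\rangle\big\}.\tag{3.5}$$

Its unique minimizer is $0$. Lemma 3.2 shows that

$$f(x^k)=\langle\gamma^k,x^k\rangle=\eta_k\quad(k\ge1),\qquad f(x^{k-1})=\langle\gamma^k,x^{k-1}\rangle\quad(k\ge2).\tag{3.6}$$

Thus $\gamma^k\in\partial f(x^k)$, and (3.2) shows that $\{x^k\}$ obeys (1.1).

Take $z=0$ in Lemma 2.3. Condition 2.3.1 follows from (3.6), condition 2.3.2 from $\alpha_i^k\in\{a_k,b_k\}$, and condition 2.3.3 from (3.3). Since $\|x^N\|=1$, we obtain

$$\tfrac12+\Lambda_N\eta_N=V_N=\Lambda_NU_N\|x^0\|^2.$$

In particular, $x^0\neq0$. Also,

$$\Lambda_N\eta_N=\phi_{1-\sigma}(1/\theta_N)\ge\phi_{1-\sigma}(1)=\frac{\mu_N-g_N}{g_N-a_N}=\frac{\sqrt\kappa-1}2.$$

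Hence $\Lambda_N\eta_N\ge(1-\kappa^{-1/2})V_N$, which is the claim. ∎

### 3.2. The exact exponent.

We now take constant limits. The dimension can then be reduced greatly, because one long step of the trajectory above can be cut into many short ones.

THEOREM 3.4. *Let $a_k=a>0$ and $b_k=\kappa a$ for all $k$, where $\kappa>1$, and let $p=2\sqrt\kappa/(1+\kappa)$.*

3.4.1. *Under Assumption 2.1, and in particular for (1.1),*

$$f(x^N)-f(z)\le\frac{\|x^0-z\|^2}{aN^p}\qquad\text{for all }z\in\operatorname{dom}f\text{ and }N\ge1.$$

3.4.2. *For every $N\ge3$, there exist a polyhedral convex function of $O(\log^4N)$ variables with unique minimizer $0$, a point $x^0\ne0$, and stepsizes $\alpha_i^k\in\{a,\kappa a\}$ for which (1.1) gives*

$$f(x^N)-f(0)\ge\frac{1-\kappa^{-1/2}}{30}\cdot\frac{\|x^0\|^2}{aN^p}.$$

*Proof.* By (2.6),

$$U_N\le U_1\prod_{k=2}^N\Big(1-\frac pk\Big)\le U_1\Big(\frac2{N+1}\Big)^p\le2U_1N^{-p}.\tag{3.7}$$

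Since $U_1\le1/(2a)$, Theorem 2.4 gives 3.4.1.

For 3.4.2, set $t_0=0$, $t_1=1$, and

$$t_j=\min\{N,\ t_{j-1}+\lceil t_{j-1}/\log N\rceil\},$$

stopping when $t_J=N$. Then $J=O(\log^2N)$. Apply Theorem 3.3 to $J$ iterations with lower limits $(t_j-t_{j-1})a$. The resulting function has $O(\log^4N)$ variables.

For $j\ge2$, (3.6) and convexity show that $f=\langle\gamma^j,\cdot\rangle$ on the segment traversed by step $j$. So $\gamma^j$ is a subgradient along that segment. Cutting it into $t_j-t_{j-1}$ equal parts gives that many iterations of (1.1), with stepsizes in $\{a,\kappa a\}$. The first step needs no cutting, and there are $N$ iterations in all.

It remains to estimate the constant $U_J$ of the $J$ long steps. For $j\ge2$, put $u_j=(t_j-t_{j-1})/t_{j-1}$. Then

$$0<u_j\le1,\qquad u_j\le\frac1{\log N}+\frac1{t_{j-1}},\qquad\sum_j\log(1+u_j)=\log N.$$

It follows that $\sum_ju_j\le2\log N$ and $u_j/t_{j-1}\le2(1/t_{j-1}-1/t_j)$. Hence $\sum_ju_j^2\le4$. Since $u\le\log(1+u)+u^2/2$ for $u\ge0$, we obtain $\sum_ju_j\le\log N+2$. Now (2.6) gives

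$$U_J\ge U_1\prod_{j=2}^J(1+pu_j)^{-1}\ge\frac{N^{-p}}{4e^2a}\ge\frac{N^{-p}}{30a}.\qquad∎$$

COROLLARY 3.5. *Let $\alpha>0$ and $0<\sigma<1$. If $\gamma^k\in\partial f(x^k)$ and (2.2) holds for all $k$, then*

$$f(x^N)-f(z)\le\frac{\|x^0-z\|^2}{\alpha N^{\sqrt{1-\sigma^2}}}\qquad\text{for all }z\in\operatorname{dom}f.$$

*For each $N\ge3$, the error is at least $\sigma/60$ times this bound for some polyhedral $f$ of $O(\log^4N)$ variables, its unique minimizer $z\ne x^0$, and a sequence satisfying the stronger criterion (2.3).*

*Proof.* Take $a=\alpha/(1+\sigma)$ and $\kappa=(1+\sigma)/(1-\sigma)$. Then $U_1=1/(2\alpha)$, and (3.7) gives the upper bound. For the lower bound, use 3.4.2 together with $a\le\alpha$ and $1-\kappa^{-1/2}\ge1-\sqrt{1-\sigma}\ge\sigma/2$. ∎

### 3.3. Other separable distances.

The lower bound is not peculiar to the quadratic distance. Replace $\frac12(x_i-y_i)^2$ by $d(x_i,y_i)$, where $d(\cdot,y)$ is strictly convex with its minimum at $y$. Let primes denote derivatives in the first argument, and suppose that $d''$ is continuous and positive near some point $(c,c)$. This covers Bregman distances and $\varphi$-divergences whose kernels have continuous positive second derivatives.

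Let $\bar x=(c,\dots,c)$. In the example of 3.4.2, replace $f$ by $\tau^2f((\cdot-\bar x)/\tau)$, the iterates by $\hat x^k=\bar x+\tau x^k$, and the subgradients by $\tau\gamma^k$. The ratio of the error to the squared initial distance does not change.

For small $\tau>0$, the mean value theorem gives

$$d'(\hat x_i^k,\hat x_i^{k-1})=d''(\xi_i^k,\hat x_i^{k-1})(\hat x_i^k-\hat x_i^{k-1})$$

for some $\xi_i^k$ near $c$. Hence $\{\hat x^k\}$ is an exact proximal sequence for $d$, with stepsizes $\hat\alpha_i^k=\alpha_i^kd''(\xi_i^k,\hat x_i^{k-1})$. As $\tau\to0$, the ratios $\hat\alpha_i^k/d''(\hat x_i^{k-1},\hat x_i^{k-1})$ tend to $a$ or $\kappa a$. The same slowdown therefore occurs when the stepsizes, normalized by curvature as in [15], range over any open interval containing $[a,\kappa a]$.

## 4. Arbitrary stepsize limits.

We now allow any $0<a_k\le b_k$. Define

$$S_N=\sum_{k=1}^{N-1}\frac{a_{k+1}}{\sqrt{A_{k+1}B_k}}.$$

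If $a_k=b_k$, the $k$th term lies between $\log(A_{k+1}/A_k)$ and $a_{k+1}/a_1$. In that case (1.3) reduces to Güler's condition $A_k\to\infty$.

### 4.1. Convergence analysis.

LEMMA 4.1. *Under Assumption 2.1, for all $N\ge2$ and $z\in\operatorname{dom}f$,*

$$f(x^N)-f(z)\le\frac{12\|x^0-z\|^2}{a_1S_N}.$$

*Proof.* Put $R=\|x^0-z\|$, $\eta=f(x^N)-f(z)$, and $D=\delta_1+\dots+\delta_N$. We may assume $\eta>0$. By Lemma 2.2,

$$D\le\delta_1+f(x^1)-f(z)\le\langle\gamma^1,x^0-z\rangle\le R\sqrt{D/a_1},$$

so $D\le R^2/a_1$.

For $j\ge0$, let $P_j$ be the set of indices $1\le k<N$ with $4^jb_1\le B_k<4^{j+1}b_1$. Put $D_j=\sum_{k\in P_j}\delta_k$ and $D_j'=\sum_{k\in P_j}\delta_{k+1}$. Lemma 2.2 and the Cauchy–Schwarz inequality give $\sum_{k\in P_j}\|\Delta^k\|\le2^{j+1}\sqrt{b_1D_j}$. Thus, for $k\in P_j$,

$$\|x^k-z\|\le\rho_j\overset{\rm def}=R+\sqrt{b_1}\sum_{i\le j}2^{i+1}\sqrt{D_i}.$$

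Young's convolution inequality yields

$$\Big(\sum_j4^{-j}\rho_j^2\Big)^{1/2}\le2R+4\sqrt{b_1D}\le6R\sqrt{b_1/a_1}.\tag{4.1}$$

The values $f(x^k)$ are nonincreasing, so for $k\in P_j$,

$$\eta\le\langle\gamma^{k+1},x^{k+1}-z\rangle\le\langle\gamma^{k+1},x^k-z\rangle\le\rho_j\|\gamma^{k+1}\|.$$

By Lemma 2.2, $a_{k+1}\le\rho_j^2\delta_{k+1}/\eta^2$. Since $P_j$ is an interval and $a_{k+1}/\sqrt{A_{k+1}}\le2(\sqrt{A_{k+1}}-\sqrt{A_k})$,

$$\sum_{k\in P_j}\frac{a_{k+1}}{\sqrt{A_{k+1}B_k}}\le\frac2{2^j\sqrt{b_1}}\Big(\sum_{k\in P_j}a_{k+1}\Big)^{1/2}\le\frac{2}{\eta\sqrt{b_1}}\,2^{-j}\rho_j\sqrt{D_j'}.$$

Sum over $j$, and apply the Cauchy–Schwarz inequality with (4.1) and $\sum_jD_j'\le R^2/a_1$. This gives $S_N\le12R^2/(a_1\eta)$. ∎

For the converse, we use the large stepsizes to move outward along one new coordinate after another. The subgradients shrink as the iterates recede, so the descent forced by the small stepsizes has a finite sum.

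LEMMA 4.2. *If $\{S_N\}$ is bounded, there exist a closed proper convex $f$ on $\ell^2$ with $\min f=f(0)=0$ and a sequence obeying (1.1) with $f(x^k)\ge1/2$ for all $k$. Each $x^k$ has finite support.*

*Proof.* If $\{B_k\}$ is bounded, take $f(x)=\max\{0,x_1\}$, the stepsizes $a_k$, and $x^0=(1+\sup_kA_k,0,0,\dots)$. We therefore assume $B_k\to\infty$.

*Scales.* Let $k_0=1$, and let $k_{j+1}$ be the first $k$ with $B_k\ge625B_{k_j}$. Put

$$\varepsilon_j=(A_{k_{j+1}}/B_{k_j})^{1/2},\qquad r_j=(A_{k_{j+1}}B_{k_j})^{1/4}.$$

Then

$$r_j\ge5r_{j-1},\qquad r_j^2=\varepsilon_jB_{k_j},\qquad A_{k_j}=\varepsilon_{j-1}r_{j-1}^2.\tag{4.2}$$

Let $T_j$ be the sum of the terms of (1.3) with $k_j\le k<k_{j+1}$. For these $k$ we have $B_k<625B_{k_j}$, so

$$T_j\ge\frac{\sqrt{A_{k_{j+1}}}-\sqrt{A_{k_j}}}{25\sqrt{B_{k_j}}}.$$

Consequently $\varepsilon_j\le25T_j+\varepsilon_{j-1}/25$, and $\{\varepsilon_j\}$ is summable. Choose $J\ge1$ with $\sum_{j\ge J-1}\varepsilon_j\le1/36$.

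Phase $J$ consists of iterations $1,\dots,k_J$. For $j>J$, phase $j$ consists of iterations $k_{j-1}+1,\dots,k_j$. Let $\beta_j$ be the sum of the $b_k$ over phase $j$, and let $c_j=r_j^2/\beta_j$. Since $\beta_j\ge B_{k_j}/2$, we have $c_j\le2\varepsilon_j\le1/4$.

*The trajectory.* Label the coordinates by $l\ge J-1$, and write $u_l=x_l/r_l$. For $j\ge J$, define the linear form

$$L_j(x)=u_{j-1}+4\sum_{l=J-1}^{j-2}\Big(\frac{r_l}{r_{j-1}}\Big)^2u_l-c_ju_j.$$

By (4.2), the coefficients of the $u_l$ with $l\le j-2$ sum to at most $1/6$.

Start with $u_{J-1}=1$ and all other coordinates zero. At iteration $k$ of phase $j$, set $x^k=x^{k-1}-\operatorname{diag}(\alpha^k)\nabla L_j$. Here coordinate $j$ has stepsize $b_k$, and every other coordinate has stepsize

$$\hat a_k=\max\{a_k,\ (r_{j-1}r_j/\beta_j)^2b_k\}.$$

This lies in $[a_k,b_k]$ because $r_{j-1}r_j/\beta_j\le c_j\le1$.

Put $s_k=\hat a_k/r_{j-1}^2$ and $v_k=b_k/\beta_j$. The iteration lowers $u_{j-1}$ by $s_k$, lowers each earlier $u_l$ by $4s_k$, raises $u_j$ by $v_k$, and changes nothing else. Also,

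$$c_jv_k\le s_k\le a_k/r_{j-1}^2+c_jv_k.$$

So the $s_k$ of phase $j$ sum to at most $\varepsilon_{j-1}+2\varepsilon_j$, and $\sum_ks_k\le1/12$. Each $u_j$ rises from $0$ to $1$ during phase $j$, and remains positive afterward.

*The function.* At iteration $k$ of phase $j$, the forms change as follows.

- The form $L_j$ decreases by an amount $\delta_k$ with $s_k\le\delta_k\le s_k+\frac23s_k+c_jv_k\le3s_k$.
- Each $L_i$ with $i<j$ decreases by at least $4s_k-4c_is_k\ge3s_k\ge\delta_k$.
- Each $L_i$ with $i>j$ decreases by at most $\frac23s_k\le\delta_k$.

Let $F_k=\frac12+\sum_{h>k}\delta_h\in[\frac12,\frac34]$. By the three statements above, $L_j(x^k)-F_k$ is nondecreasing in $k$ before phase $j$, constant during it, and nonincreasing after it. Call the constant $t_j$. At the start of phase $j$ we have $L_j\ge1$, so $t_j\ge1/4$.

Define $f=\max\{0,\sup_{j\ge J}(L_j-t_j)\}$. Then $\min f=f(0)=0$ and $f(x^k)=F_k$. During phase $j$ the piece $L_j-t_j$ is active, so $\nabla L_j\in\partial f(x^k)$ and (1.1) holds. ∎

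Let $E_N$ be the supremum of $(f(x^N)-f(z))/\|x^0-z\|^2$ over all $n$, all closed proper convex $f$ on $\mathbb R^n$, all sequences obeying (1.1), and all minimizers $z\ne x^0$.

THEOREM 4.3. *For any limits $0<a_k\le b_k<\infty$, the following are equivalent:*

4.3.1. *Condition (1.3) holds.*

4.3.2. *For every closed proper convex $f$ on $\ell^2$, every sequence obeying (1.1) satisfies $f(x^k)\to\inf f$.*

4.3.3. *$E_N\to0$.*

*Proof.* By Lemma 4.1, the first statement implies the other two. If it fails, Lemma 4.2 contradicts 4.3.2. The first $N$ iterations of that example involve only finitely many coordinates. Restricting $f$ to those coordinates gives $E_N\ge1/(2\|x^0\|^2)$ for all $N$, which contradicts 4.3.3. ∎

### 4.2. Failure in finite dimensions.

To stay in a fixed dimension, we replace the new coordinates by a sequence of rays, each of which can be separated from all the others.

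LEMMA 4.4. *For each $m\ge1$, there are a constant $c>0$, a unit vector $e\in\mathbb R^{m+2}$, and vectors $v_j,\nu_j\in\mathbb R^{m+2}$, $j\ge1$, such that $\psi_j=cj^{-4/m}\le1/8$ and*

$$\|v_j-e\|\le\tfrac18,\qquad\|\nu_j\|\le1,\qquad\langle\nu_j,v_j\rangle=\psi_j,\qquad\langle\nu_i,v_j\rangle\le-\psi_j\quad(i\ne j).$$

*Proof.* Place cubes of side $2^{-l}$, $l\ge0$, next to one another in $\mathbb R^m$. Divide cube $l$ into $2^{m(l+1)}$ equal subcubes, and assign distinct subcubes to the indices $j\in[2^{ml},2^{m(l+1)})$. The subcube of $j$ contains an open ball of radius $j^{-2/m}/4$.

After scaling, we have disjoint open balls with centers $y_j$ and radii $\rho_j$ proportional to $j^{-2/m}$, all inside the ball of radius $1/10$ about the origin. Set

$$e=(1,0,0),\qquad v_j=(1,\ y_j,\ \|y_j\|^2),\qquad\nu_j=\tfrac12\big(\tfrac12\rho_j^2-\|y_j\|^2,\ 2y_j,\ -1\big),$$

and $\psi_j=\rho_j^2/4$. The norm bounds are immediate. The other claims follow from

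$$\langle\nu_i,v_j\rangle=\tfrac14\rho_i^2-\tfrac12\|y_i-y_j\|^2$$

and $\|y_i-y_j\|\ge\rho_i+\rho_j$ for $i\ne j$. ∎

THEOREM 4.5. *Let $a_k=1$ and $b_k=\log^q(k+2)$, where $q\ge0$.*

4.5.1. *If $q\le2$, then $f(x^k)\to\inf f$ for every closed proper convex $f$ and every sequence obeying (1.1).*

4.5.2. *If $q>2$ and $m>16/(q-2)$ is an integer, there exist a Lipschitz convex $f$ on $\mathbb R^{2m+4}$ with $\min f=f(0)=0$ and a sequence obeying (1.1) with $f(x^k)\to1/2$.*

*Proof.* The terms of (1.3) have order $1/(k\log^{q/2}k)$, so Lemma 4.1 gives 4.5.1.

For 4.5.2, take the vectors of Lemma 4.4 and define

$$n_j=\lceil4^jj^{-q/2}\rceil,\qquad w_j=\frac1{2^{j-1}\psi_{j-1}},\qquad c_j=n_jw_j^2+\frac{3\cdot4^j}{n_jj^q}.$$

Then $c_j=O(j^{8/m-q/2})$ is summable. From now on, all indices are so large that $n_{j-1}\ge e^j$ and $\sum_{i\ge j}c_i\le1/4$. Put

$$\tilde v_{j-1}=v_{j-1}-2^{1-j}n_jw_j\nu_{j-1}.$$

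We have $\|\tilde v_{j-1}-v_{j-1}\|\le n_jw_j^2\psi_{j-1}\le\psi_{j-1}$. Hence $\langle\nu_i,\tilde v_j\rangle\le0$ for $i\ne j$. Moreover, all the $v_j$ and $\tilde v_j$ lie within $1/4$ of a single unit vector, so their inner products lie in $[7/16,25/16]$.

Split $\mathbb R^{2m+4}$ into two blocks of size $m+2$, numbered modulo 2. Define points $z^j$ and vectors $h^j$ as follows.

| | block $j-1$ | block $j$ |
|---|---|---|
| $z^j$ | $2^{j-1}\tilde v_{j-1}$ | $2^jv_j$ |
| $h^j$ | $w_j\nu_{j-1}$ | $2^j(\frac14\tilde v_{j-2}-v_j)/(n_jj^q)$ |

Phase $j$ consists of $n_j$ steps $x\mapsto x-\operatorname{diag}(\alpha)h^j$, with stepsize $1$ on block $j-1$ and stepsize $j^q$ on block $j$. These steps traverse the segment from $z^{j-1}$ to $z^j$.

Let $\delta_j=\langle h^j,z^{j-1}-z^j\rangle$. Since $\|v_j-\frac14\tilde v_{j-2}\|\le25/16$, direct substitution gives

$$0\le\delta_j\le c_j,\qquad1-c_j\le\langle h^j,z^j\rangle\le1.\tag{4.3}$$

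We claim that

$$\langle h^j,z^i\rangle\le0\qquad\text{for }i\notin\{j-1,j\}.\tag{4.4}$$

Indeed, block $j-1$ of such a $z^i$ is a positive multiple of $v_l$ or $\tilde v_l$ with $l\ne j-1$, so it contributes a nonpositive amount. Block $j$ does too, because $\frac14\cdot\frac{25}{16}<\frac7{16}$.

Put $F_j=\frac12+\sum_{i>j}\delta_i$ and $t_j=\langle h^j,z^j\rangle-F_j$. By (4.3), $t_j\ge1/4$ and $t_j\to1/2$. The $h^j$ are nonzero and tend to zero, so there are arbitrarily large $J$ with $\|h^J\|\ge\|h^j\|$ for all $j\ge J$. Fix such a $J$, and define

$$f(x)=\max\Big\{0,\ \sup_{j\ge J}\big(\langle h^j,x\rangle-t_j\big)\Big\}.\tag{4.5}$$

This function is convex and Lipschitz, and $\min f=f(0)=0$.

Piece $j$ takes the value $F_{j-1}$ at $z^{j-1}$ and $F_j$ at $z^j$. By (4.4), it is negative at every other $z^i$. Therefore $f(z^i)=F_i$ for $i\ge J-1$. By convexity, piece $j$ is active on the whole segment from $z^{j-1}$ to $z^j$, so the steps of phase $j$ are proximal steps.

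It remains to respect the upper limits at the start. Let $P=\lceil e^J\rceil$ and $x^0=z^{J-1}+Ph^J$. By the choice of $J$, piece $J$ is active on the ray from $z^{J-1}$ in direction $h^J$. Thus $P$ iterations with unit stepsizes lead from $x^0$ to $z^{J-1}$. Follow them by phases $J,J+1,\dots$. Every iteration $k$ of phase $j$ then has $k>e^j$, so $j^q\le b_k$. Finally, $f(x^k)\to\lim_jF_j=1/2$. ∎

This example satisfies every hypothesis of [15, Theorem 3.7], with the quadratic distance and exact steps, except the existence of a limit point.

## 5. Multiplier methods.

Let $K\subset\mathbb R^n\times\mathbb R$ be compact and convex, and consider the problem

$$\min\{t\mid(u,t)\in K,\ u=0\}.\tag{5.1}$$

With one penalty parameter for each equation $u_i=0$, the method of multipliers is

$$(u^k,t^k)=\arg\min_{(u,t)\in K}\Big\{t-\langle x^{k-1},u\rangle+\frac12\sum_i\alpha_i^ku_i^2\Big\},\qquad x_i^k=x_i^{k-1}-\alpha_i^ku_i^k.\tag{5.2}$$

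The minimizer is unique, since strict convexity determines $u^k$ and the optimal value then determines $t^k$. The negative dual function is

$$f_K(x)=\max_{(u,t)\in K}\{\langle u,x\rangle-t\}.$$

By the first-order optimality condition, $(u,t)\in K$ solves the subproblem if and only if it attains this maximum at $x=x^{k-1}-\operatorname{diag}(\alpha^k)u$. So the active affine pieces in our examples are the primal iterates.

COROLLARY 5.1. *In each of the following cases there is a problem (5.1), with optimal value $0$ and Lagrange multiplier $0$, on which (5.2) behaves as stated.*

5.1.1. *Let $a>0$, $\kappa>1$, and $N\ge3$. The set $K$ is a polytope, $n=O(\log^4N)$, the multiplier is unique, and the penalties lie in $\{a,\kappa a\}$. After $N$ iterations from some $x^0\neq0$, the primal and dual objective errors are both at least $(1-\kappa^{-1/2})\|x^0\|^2/(60aN^p)$.*

5.1.2. *Let $q>2$. The penalties lie in $[1,\log^q(k+2)]$, and the primal iterates converge to a feasible point with objective value $1/2$.*

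*Proof.* For 5.1.1, take the function (3.5) used in Theorem 3.4.2, and let $\eta$ be its value at the last iterate. Let $K$ be the convex hull of the points $(\gamma^j,\eta/2)$ and $(\pm\epsilon e_i,0)$, where the $e_i$ are the coordinate vectors. Then $f_K$ has unique minimizer $0$. By the choice of $\epsilon$, the same pieces remain active at all iterates. Hence $t^N=f_K(x^N)=\eta/2$.

For 5.1.2, let $K$ be the closed convex hull of $(0,0)$ and the points $(h^j,t_j)$, $j\ge J$. Then $f_K$ is the function (4.5). In phase $j$, the primal iterate is $(h^j,t_j)$, which tends to $(0,1/2)\in K$.

In both cases $(0,0)\in K$ and $t\ge0$ on $K$, so the optimal value is $0$ and the zero vector is a multiplier. ∎

## 6. Restoring the classical rate.

In the examples above, the iterates drift away from the solutions at little cost in the objective. It is enough to pull the proximal center slightly toward $x^0$. Doikov and Nesterov [5] used this device in tensor methods to replace a level-set radius by the initial distance, and their argument adapts directly.

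ANCHORED RESCALING METHOD (ARM).

1. **Initialization:** *Choose $x^0$, and set $A_0=0$.*
2. **Iteration:** *For $k=1,2,\dots$:*

   (a) *Set $\tau_k=1-(A_{k-1}/A_k)^2$ and $y^k=(1-\tau_k)x^{k-1}+\tau_kx^0$.*

   (b) *Take any step from $y^k$ to a point $x^k$ satisfying*

$$f(x^k)\le f(u)+\frac{\|u-y^k\|^2}{2a_k}\qquad\text{for all }u.\tag{6.1}$$

Condition (6.1) imposes no upper limit on the stepsizes. It holds whenever some $\gamma\in\partial f(x^k)$ satisfies $\langle\gamma,y^k-x^k\rangle\ge a_k\|\gamma\|^2$, because then

$$f(x^k)-f(u)\le-a_k\|\gamma\|^2+\|\gamma\|\,\|u-y^k\|\le\frac{\|u-y^k\|^2}{4a_k}.$$

This covers quadratic steps with any $\alpha_i^k\ge a_k$, as well as the inexact steps of section 2.

It also covers the entropic steps behind the exponential method of multipliers [18], provided that $\operatorname{dom}f\subseteq\mathbb R^n_+$, $x^0>0$, and $\alpha_i^k\ge2a_k/y_i^k$. This follows by comparing the proximal objective at $x^k$ and at $u$, since $0\le u\log(u/y)-u+y\le(u-y)^2/y$ for $u\ge0$ and $y>0$.

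THEOREM 6.1. *For every closed proper convex $f$, the ARM satisfies*

$$f(x^N)-f(z)\le\frac{2\|x^0-z\|^2}{A_N}\qquad\text{for all }z\in\operatorname{dom}f\text{ and }N\ge1.$$

*Proof.* Apply (6.1) with $u=(1-\tau_k)x^{k-1}+\tau_kz$, so that $u-y^k=\tau_k(z-x^0)$. Convexity and $\tau_k\le2a_k/A_k$ give

$$A_k^2\big(f(x^k)-f(z)\big)\le A_{k-1}^2\big(f(x^{k-1})-f(z)\big)+2a_k\|x^0-z\|^2,$$

where the first term on the right is absent if $k=1$. Sum over $k$. ∎
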